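# How Much Luck at Rank k? Rank Probabilities Determine Rank-Induced Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Thomadsen, Zhang and Zhang (2026) summarize a noisy leaderboard by the rank-induced bias at each position and by a rank probability matrix (RPM). We ask whether the second summary determines the first. It does, once the pairwise distances between the models' score errors are known. To first order, the total bias of the top $k$ positions is a fixed function of each model's probability of reaching the top $k$. We characterize this function up to universal constants for all means, all correlations and all $k$. It is comparable to the sum of a *duel term* and a *crowd term*. When errors are independent apart from a shared component, a closed formula is accurate within a sharp factor $\sqrt2$. We then prove a majorizing measure theorem for a single rank among tied models, that is, for the expected $r$-th largest coordinate of an arbitrary centered Gaussian vector. The governing quantity is generic chaining with a budget of discarded points. The budgets in the upper and lower bounds differ by a factor arbitrarily close to 2, and 2 is optimal.

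## 1 Introduction

Leaderboards sort noisy averages, and sorting has two effects. A model's position changes from one sample of tasks to the next, and the score displayed at a position is a biased estimate of its occupant's ability. The RULER report of Xu et al. (2026) measures the first effect by the RPM and the second by the rank-induced bias. It prints the two side by side without a formula relating them. Its theory expresses the bias through expected order statistics of a Gaussian vector with arbitrary covariance, and leaves their size unevaluated. We ask how much bias a given pattern of rank uncertainty forces, and how that amount depends on the similarity of the models.

Existing work answers this question for the winner. The largest expected value of a Gaussian process at a random index with a given law is the functional of Fernique (1976). Talagrand (1987) and Liu (2025) characterize it up to constants. Below the first position, the two-sided estimates we know require independent or uncorrelated coordinates (Gordon et al., 2012; Latała and Strzelecka, 2019). The information bound of Russo and Zou (2020) allows correlation, but it is one-sided and does not use the distances between models. These distances matter on leaderboards, where many entries are variants of a few base models. Appendix C gives more detail and credits the tools we borrow.

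**Contributions.**

- **The RPM determines the bias.** The relation holds at every position, with a finite-sample error that is logarithmic in the number of models. It needs no tiers, gaps or nondegeneracy (Proposition 2.1).
- **A two-sided formula at every cutoff.** We characterize the total bias of the top $k$ using only the top-$k$ probabilities and pairwise distances (Theorem 2.2). We also give bounds with explicit constants (Proposition 2.3).
- **A majorizing measure theorem for order statistics.** We extend Talagrand's theorem from the maximum to the $r$-th largest value, with the smallest possible slack in $r$ (Theorem 2.4 and Proposition 3.1).

## 2 Model, Bias Functional, and Theory

Let $Y_1,\dots,Y_N\in[0,1]^J$ be i.i.d. vectors of task scores for $J$ models, with mean $\tau$, covariance $\Sigma$ and average $\hat\tau$. Let $\hat\pi(k)$ be the model with the $k$-th largest average. Any tie-breaking rule is allowed, including a randomized one. The rank-induced bias and the RPM are
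$$b_N(k)=\mathbb E[\hat\tau_{\hat\pi(k)}-\tau_{\hat\pi(k)}],\qquad R_{jk}=\Pr\{\hat\pi(k)=j\}.$$
Write $b_N(\le k)=\sum_{l\le k}b_N(l)$. Let $F(k)$ be the vector of top-$k$ probabilities $F_j(k)=\sum_{l\le k}R_{jl}$.

Let $Z\sim\mathcal N(0,\Sigma)$. The distance $d(i,j)=\operatorname{sd}(Z_i-Z_j)$ is the standard deviation of the two models' score difference on one task. Put
$$\mathcal I(u)=\varphi(\Phi^{-1}(u)),\qquad M_0=1,\qquad M_n=2^{2^n}\quad(n\ge1),$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. The function $\mathcal I$ is concave, is symmetric about $1/2$, and satisfies $\mathcal I(u)\asymp u\sqrt{\log(1/u)}$ on $(0,1/2]$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. Proofs are in Appendix B.

### 2.1 The bias functional and its two components

For $p\in[0,1]^J$, a *selection with marginals $p$* is a random vector $\xi\in[0,1]^J$, jointly distributed with $Z$, such that $\mathbb E\xi=p$ and $\sum_j\xi_j=\sum_jp_j$ almost surely. Define
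$$\mathcal H(p)=\sup_\xi\ \mathbb E\langle\xi,Z\rangle .$$
Since $\xi$ has constant sum, $\mathcal H$ depends on $\Sigma$ only through $d$. For a probability vector $p$ it is Fernique's functional.

**Duel term.** Let $\psi(a,b)=(a+b)\,\mathcal I(a/(a+b))$, with $\psi(0,0)=0$. Define
$$\mathcal D(p)=\max\Big\{\sum_{i<j}d(i,j)\,\psi(x_{ij},x_{ji}):\ x\ge0,\ \ \sum_{j\ne i}x_{ij}\le p_i,\ \ \sum_{j\ne i}x_{ji}\le1-p_i\ \text{ for all } i\Big\}.$$
This divides the competition into two-model contests. The variable $x_{ij}$ is the weight with which $i$ takes a place from $j$.

**Crowd term.** Let $w_j=\min(p_j,1-p_j)$. When $p=F(k)$, this is the probability that model $j$ falls on its less likely side of the cutoff. Define
$$\mathcal Q(p)=\sum_{n\ge0}2^{n/2}Q_n,\qquad Q_n=\min_{1\le|T|\le M_n}\ \sum_{j:\,w_j<1/M_n}w_j\,d(j,T),$$
where $T$ ranges over sets of models. Thus $Q_n$ is the cost of clustering around $M_n$ centers. A model leaves the sum once $M_n$ reaches $1/w_j$.

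### 2.2 Theoretical properties

We first connect the two summaries.

**Proposition 2.1 (The RPM determines the bias).** *For every task distribution, every $N$, and $1\le k\le J$,*
$$\Big|\sqrt N\,b_N(\le k)-\mathcal H(F(k))\Big|\le Ck\left(\frac{\log^4(eJ/k)}{N}\right)^{1/6}.$$
*In the Gaussian model $\hat\tau\sim\mathcal N(\tau,\Sigma/N)$, the left side is zero.*

For fixed $J$ it follows that
$$\sqrt N\,b_N(k)=\mathcal H(F(k))-\mathcal H(F(k-1))+o(1),$$
uniformly over task distributions. The true means enter only through the RPM. The proposition also applies to $m$ draws from the empirical task distribution. With infinitely many resamples and a common tie rule, RULER's score adjustments are therefore determined by its own RPM and the empirical distances, up to the same error with $m$ in place of $N$.

Our first main result evaluates $\mathcal H$.

**Theorem 2.2 (Duels and crowds).** *For every covariance $\Sigma$ and every $p\in[0,1]^J$,*
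$$c\,\{\mathcal D(p)+\mathcal Q(p)\}\le\mathcal H(p)\le C\,\{\mathcal D(p)+\mathcal Q(p)\}.$$

There is no additive error, so the theorem remains informative when the top $k$ is nearly settled. For the upper bound we chain from a random level, above which all increments have typical size. The coarse part of the error is then a Lipschitz function, and its contribution can be rearranged into duels. For the lower bound we thin the models into small random contests and choose one winner in each.

Gaussian isoperimetry gives bounds that can be computed directly from a report.

**Proposition 2.3 (Explicit constants).** *Let $\sum_jp_j$ be an integer. Let $s_j\ge0$ satisfy $s_i+s_j\le d(i,j)$ for $i\ne j$, and let $Z_0$ be centered and jointly Gaussian with $Z$. Then*
$$\sum_js_j\,\mathcal I(p_j)\le\mathcal H(p)\le\sum_j\operatorname{sd}(Z_j-Z_0)\,\mathcal I(p_j).$$
*In particular, if $Z_j=Z_0+\sigma_jg_j$ with $\sigma_j\ge0$ and independent standard normal $g_j$, then*
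$$\frac1{\sqrt2}\sum_j\sigma_j\,\mathcal I(p_j)\le\mathcal H(p)\le\sum_j\sigma_j\,\mathcal I(p_j).$$
*Both constants are attained.*

Constant-factor bounds on cumulative biases cannot be subtracted, so a single position needs a further argument. Consider a tier of $q$ models with equal means, separated from the other models by fixed gaps. Xu et al. show that the bias at its $r$-th position is $\delta_r/\sqrt N+o(N^{-1/2})$. Here $\delta_r=\mathbb EZ_{(r)}$, and $Z_{(r)}$ is the $r$-th largest coordinate in the tier. Since $\delta_{q+1-r}=-\delta_r$, it suffices to treat $r\le(q+1)/2$.

For $a\ge0$ define
$$\Gamma(a)=\inf\ \max_j\sum_{n\ge0:\ j\notin A_n}2^{n/2}d(j,T_n).$$
The index $j$ ranges over the tier. The infimum is over sequences of *centers* $T_n$ and *discards* $A_n$ in the tier, subject to
$$1\le|T_n|\le M_n,\qquad|A_n|\le aM_n .$$
At $a=0$ this is Talagrand's generic chaining functional.

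**Theorem 2.4 (Majorizing measure theorem for order statistics).** *For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for every centered Gaussian vector in $\mathbb R^q$ and $1\le r\le(q+1)/2$,*
$$c_\varepsilon\,\Gamma\big((2+\varepsilon)(r-1)\big)\le\delta_r\le C_\varepsilon\,\Gamma\big((1-\varepsilon)r\big).$$

The case $r=1$ is Talagrand's theorem. Moving to rank $r$ allows about $r$ discarded models for each center, at every level of the chain.

Taking $\varepsilon=1/4$ gives a comparison principle. If two Gaussian vectors have distances $d\le d'$, then $\delta_{3r}\le C\delta'_r$ whenever $3r\le(q+1)/2$. The example below shows that $\delta_r\le C\delta_r'$ is false in general.

## 3 Examples and Sharpness

**Both terms are needed.** Take $J$ tied models at mutual distance 1, with $p_j=k/J\le1/2$. Then $\mathcal Q\asymp k\sqrt{\log(J/k)}$, while $\mathcal D\le k\,\mathcal I(1/2)$. Without the restriction $w_j<1/M_n$, the crowd term would have the wrong order $k\sqrt{\log J}$. In the other direction, the ratio $\mathcal D/\mathcal Q$ is unbounded for two models (Appendix A).

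**Families of variants.** Suppose that a tier consists of at least two families of $s$ models each. Let the distance be 1 between families and $\rho\le1$ within them. For $r\le q/8$, Theorem 2.4 gives
$$\delta_r\asymp\sqrt{\log\frac q{s+r}}+\rho\sqrt{\log\frac qr}.$$
Indeed, while $(s+a)M_n<q$, some retained model has no center in its family. While $(1+a)M_n<q$, some retained model is not itself a center. These two costs can be removed once $\max(s,a)M_n\ge q$ and $\max(1,a)M_n\ge q$, respectively.

**The factor 2.** No functional that is stable under bounded distortion of distances can improve the slack in Theorem 2.4.

**Proposition 3.1 (Optimal slack in the rank).** *Let $\tilde\Gamma(a,d)$ be nonincreasing in $a$, with $\tilde\Gamma(a,d)\le C\tilde\Gamma(a,d')$ whenever $d\le d'\le\sqrt2\,d$. Suppose that $\alpha,\alpha'>0$ and*
$$c\,\tilde\Gamma(\alpha'r,d)\le\delta_r\le C\,\tilde\Gamma(\alpha r,d)$$
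*for all centered Gaussian vectors and all $r\le q/2$. Then $\alpha'\ge2\alpha$.*

The example places $n$ noisy models among many noiseless ones. If their errors are independent, about half of them rise above the noiseless group. If their errors have correlation $1/2$, any fixed fraction below one does so with probability bounded away from zero. The distances in the two cases differ by at most $\sqrt2$.

## 4 Conclusion

Given the distances between models, rank uncertainty determines score inflation to first order. Up to constants, the inflation above a cutoff comes from pairwise contests and from crowds of distinct models that rarely cross it. A reader can use Proposition 2.3 to check an adjustment against an RPM. For a tier, Theorem 2.4 bounds the constant $\delta_r$ that sets the number of tasks needed to control the bias at rank $r$.

**Scope and Limitations.** The constants in Theorems 2.2 and 2.4 are not optimized, and the error bound in Proposition 2.1 is too large for numerical use at current benchmark sizes. For general means, our metric formula concerns cumulative bias. The single-position formula assumes an exact tier, and its lower bound vanishes for $r-1\ge q/(2+\varepsilon)$. We do not address how accurately the population RPM can be estimated.

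---

**Guide to the appendices.** Appendix A works through two models, Appendix B contains the proofs, and Appendix C discusses earlier work.

## A Intuition from Two Models

Let $p=(1-w,w)$ with $w\le1/2$, and write $d=d(1,2)$. The best selection picks model 2 on the upper tail of $Z_2-Z_1$ that has probability $w$. Hence
$$\mathcal H(p)=\mathcal D(p)=d\,\mathcal I(w),\qquad\mathcal Q(p)=dw .$$
The ratio $\mathcal D/\mathcal Q$ grows like $\sqrt{\log(1/w)}$, because a rare upset requires a large error.

Xu et al. simulate independent Bernoulli models with means $0.500$ and $0.505$ on $500$ tasks. The worse model wins in $43.4\%$ of their draws. From this frequency and $d\approx0.707$, the formula $d\,\mathcal I(w)/\sqrt{N}$ predicts a winner bias of $1.244$ percentage points. The exact value they report is $1.246$.

## B Proofs of the Main Results

We may replace a selection by its conditional expectation given $Z$, so selections can be taken to be functions of $Z$. For standard normal $g$ and $u\ge0$, both $\Pr\{g>u\}$ and $\mathbb E(|g|-u)_+$ are at most $e^{-u^2/2}$.

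### B.1 From rank probabilities to bias

*Proof of Proposition 2.1.* Both terms vanish at $k=J$, so let $k<J$. Put
$$\mathcal P_k=\Big\{x\in[0,1]^J:\sum_jx_j=k\Big\},\qquad t_k(x)=\max_{\xi\in\mathcal P_k}\langle\xi,x\rangle .$$
Thus $t_k(x)$ is the sum of the $k$ largest coordinates. For an integrable vector $X$, define $\mathcal H_X$ with $X$ in place of $Z$. Let $W_N=\sqrt N(\hat\tau-\tau)$.

*1. An exact identity.* The indicator $\xi^*$ of the observed top $k$ is a selection with marginals $F(k)$. Every such selection satisfies $\langle\xi,\sqrt N\tau+W_N\rangle\le t_k(\sqrt N\tau+W_N)$, with equality for $\xi^*$. All of them have the same value of $\mathbb E\langle\xi,\tau\rangle$. Therefore
$$\sqrt N\,b_N(\le k)=\mathbb E\langle\xi^*,W_N\rangle=\mathcal H_{W_N}(F(k)).$$
This also proves the statement about the Gaussian model.

*2. Duality.* As $\xi$ ranges over $\mathcal P_k$-valued functions of $X$, the pairs $(\mathbb E\xi,\mathbb E\langle\xi,X\rangle)$ form a convex set. It is compact by weak-* compactness. So $\mathcal H_X$ is concave and upper semicontinuous on $\mathcal P_k$, and its defining supremum is attained. Also,
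$$\max_{p\in\mathcal P_k}\{\mathcal H_X(p)+\langle h,p\rangle\}=\mathbb E\,t_k(h+X).\tag{1}$$
The Fenchel–Moreau theorem gives $\mathcal H_X(p)=\inf_h\{\mathbb Et_k(h+X)-\langle h,p\rangle\}$. It remains to bound $|\mathbb Et_k(h+W_N)-\mathbb Et_k(h+Z)|$ uniformly in $h$.

*3. Smoothing.* Let $\operatorname{ent}$ denote binary entropy. For $\lambda>0$ set
$$f(x)=\max_{\xi\in\mathcal P_k}\Big\{\langle\xi,x\rangle+\lambda^{-1}\sum_j\operatorname{ent}(\xi_j)\Big\}.$$
Then $0\le f-t_k\le J\operatorname{ent}(k/J)/\lambda\le k\log(eJ/k)/\lambda$. The maximizer is $\xi_j=(1+e^{-\lambda(x_j-t)})^{-1}$, with $t$ chosen to make the sum $k$.

For a direction $v$, put $u_j=\xi_j(1-\xi_j)$ and $\bar v=\sum_ju_jv_j/\sum_ju_j$. The first three derivatives of $f$ along $v$ are
$$\langle\xi,v\rangle,\qquad\lambda\sum_ju_j(v_j-\bar v)^2,\qquad\lambda^2\sum_ju_j(1-2\xi_j)(v_j-\bar v)^3 .$$
The last is at most $8\lambda^2k\|v\|_\infty^3$ in absolute value.

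*4. Replacement.* One at a time, replace the summands $(Y_i-\tau)/\sqrt N$ of $W_N$ by $(Y_i'+Y_i''-2\tau)/\sqrt{2N}$, using independent copies. Means and covariances agree, and both summands have maximum norm at most $\sqrt{2/N}$. Taylor's formula gives
$$|\mathbb Ef(h+W_N)-\mathbb Ef(h+W_{2N})|\le C\lambda^2k/\sqrt N .$$
Sum this along $N,2N,4N,\dots$. The expectations tend to $\mathbb Ef(h+Z)$ by the central limit theorem, since $f$ is Lipschitz and second moments are bounded. The total error is at most $Ck\{\log(eJ/k)/\lambda+\lambda^2/\sqrt N\}$. Take $\lambda^3=\sqrt N\log(eJ/k)$. ∎

### B.2 A covering lemma and the case of one winner

**Lemma B.1 (Covering).** *Consider a measure on the models with total mass at most $M$. Suppose that for each $j$ in a set $D$, the closed ball of radius $\epsilon_j$ about $j$ has mass at least 1. Then some $T\subseteq D$ with $|T|\le M$ satisfies $d(j,T)\le2\epsilon_j$ for all $j\in D$.*

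*Proof.* Scan $D$ by increasing radius, keeping a point if its ball is disjoint from those already kept. At most $M$ points are kept. A rejected ball meets a kept ball of no larger radius. ∎

For a probability vector $\mu$, let $i_\mu(\sigma)$ be the infimum of the mutual information between $A$ and $A'$, over pairs with both marginals $\mu$ and $\mathbb E\,d(A,A')^2\le\sigma^2$. We use the following result of Liu (2025, Theorem 3), valid for every finite centered Gaussian vector and every $\mu$:
$$\int_0^\infty\sqrt{i_\mu(\sigma)}\,d\sigma\le C\,\mathcal H(\mu).\tag{2}$$
Let $\rho_n(j,\mu)$ be the smallest radius of a closed ball about $j$ with $\mu$-mass at least $1/M_n$. The next lemma puts (2) in the form we need.

**Lemma B.2 (One winner).** $\displaystyle\sum_j\mu_j\sum_{n\ge1}2^{n/2}\rho_n(j,\mu)\le C\,\mathcal H(\mu)$.

*Proof.* Put $\ell_j(s)=-\log\sum_i\mu_ie^{-d(i,j)^2/s^2}\ge0$ and $\ell=\sum_j\mu_j\ell_j$. Apply the Gibbs variational inequality to the law of $A'$ given $A=j$, and average over $j$. This gives $\ell(s)\le i_\mu(\sigma)+\sigma^2/s^2$ for all $\sigma>0$.

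Let $\sigma(u)=\inf\{\sigma>0:i_\mu(\sigma)\le u^2\}$. If $s>\sigma(u)/u$, the choice $\sigma=su$ gives $\ell(s)\le2u^2$. Hence
$$\int_0^\infty\ell(s)\,ds=\int_0^\infty4u\,\big|\{\ell>2u^2\}\big|\,du\le4\int_0^\infty\sigma(u)\,du=4\int_0^\infty\sqrt{i_\mu(\sigma)}\,d\sigma .$$

Write $\rho_n=\rho_n(j,\mu)$. The open ball of radius $\rho_n$ about $j$ has mass less than $1/M_n$. For $0<s\le2^{-n/2}\rho_n$ we therefore have
$$\ell_j(s)\ge-\log(1/M_n+e^{-2^n})\ge(2^n-1)\log2 .$$
The numbers $2^{-n/2}\rho_n$ are nonincreasing, so
$$\ell_j(s)\ge\log2\sum_{n\ge1}2^{n-1}\mathbf 1\{s\le2^{-n/2}\rho_n\}.$$
Integrate in $s$, average over $j$, and apply (2). ∎

### B.3 Bias at every cutoff

*Proof of Theorem 2.2.* If all $w_j$ vanish, all three functionals are zero. Assume otherwise, and write $w(S)=\sum_{j\in S}w_j$. Steps 1–3 prove the lower bound and Steps 4–6 the upper bound.

*1. Duels.* Let $x$ be feasible for $\mathcal D$. Consider each pair $i<j$ with $d(i,j)>0$ and $x_{ij}+x_{ji}>0$. Let $E_{ij}$ be the upper-tail event of $Z_i-Z_j$ with probability $x_{ij}/(x_{ij}+x_{ji})$. With $\mathbf e_i$ the coordinate vectors, sum over these pairs to form
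$$\xi=p+\sum\big\{(x_{ij}+x_{ji})\mathbf 1_{E_{ij}}-x_{ij}\big\}(\mathbf e_i-\mathbf e_j).$$
A pair containing $i$ and $j$ changes $\xi_i$ by $x_{ji}$ or by $-x_{ij}$. So $\xi$ is a selection with marginals $p$. The pair contributes $d(i,j)\psi(x_{ij},x_{ji})$ to $\mathbb E\langle\xi,Z\rangle$. Thus $\mathcal D\le\mathcal H$.

The array $x_{ij}=w_iw_j/\sum_lw_l$ is feasible. Choosing a single center with probability proportional to $w$ shows that
$$Q_0\le\sum_{i\ne j}x_{ij}\,d(i,j)\le C\mathcal D(p).\tag{3}$$

*2. Thinning preserves radii.* Let $\Lambda=\{j:0<p_j\le1/2\}$, and suppose it is nonempty. For nonempty $S\subseteq\Lambda$, let $\nu_S$ be the restriction of $w$ to $S$, normalized to a probability vector. Let $S$ contain each element of $\Lambda$ independently with probability $\theta=\min\{1,8/w(\Lambda)\}$.

If $\theta=1$, call $S=\Lambda$ *good*. If $\theta<1$, call $S$ good when $4\le w(S)\le16$. We claim that for $j\in\Lambda$, $n\ge3$ and $w_j<1/M_n$,
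$$\Pr\big\{S\text{ is good and }\rho_{n-1}(j,\nu_S)\ge\rho_n(j,\nu_\Lambda)\ \big|\ j\in S\big\}\ge\tfrac12 .\tag{4}$$

This is clear for $\theta=1$. Otherwise condition on $j\in S$. The mean of $w(S)$ lies in $[8,8.5]$ and its variance is at most 4. By Chebyshev's inequality, $S$ is good with probability at least $3/4$.

Let $O$ be the open ball of radius $\rho_n(j,\nu_\Lambda)$ about $j$. The conditional mean of $w(S\cap O)$ is at most $w_j+8/M_n\le9/M_n$. So $w(S\cap O)\le36/M_n$ with probability at least $3/4$. On both events, $\nu_S(O)\le9/M_n<1/M_{n-1}$. This proves (4).

*3. Crowds.* For each good $S$, let $\zeta^S$ be an optimal selection with marginals $\nu_S$, written as a function of $Z$. It is supported on $S$. Averaging over $S$ alone, put
$$\xi=p+\frac1{32\theta}\,\mathbb E_S\big[\mathbf 1\{S\text{ good}\}\,w(S)(\zeta^S-\nu_S)\big].$$
Only sets containing $j$ change coordinate $j$, and they have total probability $\theta$. Good sets have $w(S)\le16$. Hence $-w_j/32\le\xi_j-p_j\le1/2$ for $j\in\Lambda$, and $\xi$ is a selection with marginals $p$. Lemma B.2 and (4) give
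$$\begin{aligned}\mathcal H(p)&\ge\frac c\theta\,\mathbb E_S\Big[\mathbf 1\{S\text{ good}\}\sum_{j\in S}w_j\sum_{n\ge1}2^{n/2}\rho_n(j,\nu_S)\Big]\\&\ge c\sum_{n\ge3}2^{n/2}\sum_{j\in\Lambda:\,w_j<1/M_n}w_j\,\rho_n(j,\nu_\Lambda).\end{aligned}$$
Apply Lemma B.1 to $M_n\nu_\Lambda$. It gives at most $M_n$ centers such that each $j\in\Lambda$ is within $2\rho_n(j,\nu_\Lambda)$ of one.

Since $-Z$ has the law of $Z$, we have $\mathcal H(1-p)=\mathcal H(p)$. The same argument therefore covers $\{j:1/2\le p_j<1\}$. Together the two sets of centers have at most $2M_n\le M_{n+1}$ points, so they are admissible for $Q_{n+1}$. It follows that $\sum_{n\ge4}2^{n/2}Q_n\le C\mathcal H(p)$. For $n\le3$, use $Q_n\le Q_0$ and (3).

*4. A random starting level.* Let $T_n$ be the union of optimal sets for $Q_0,\dots,Q_n$. These sets increase, and $|T_n|\le2M_n$. Call level $n$ *bad* if $Z_x-Z_y>4\cdot2^{n/2}d(x,y)$ for some $x,y\in T_n$. This has probability at most $4M_n^2e^{-8\cdot2^n}$, so almost surely only finitely many levels are bad.

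Let $U$ be one more than the last bad level, or 0 if there is none. For $n\ge1$,
$$\Pr\{U=n\}\le4M_{n-1}^2e^{-4\cdot2^n}\le M_n^{-2}.\tag{5}$$
The bound $M_n^{-2}$ also holds at $n=0$. The function
$$f_j=\min_{x\in T_U}\{Z_x+4\cdot2^{U/2}d(j,x)\}$$
agrees with $Z$ on $T_U$ and is $4\cdot2^{U/2}$-Lipschitz.

Take any selection $\xi$ with marginals $p$, and put $\eta=\xi-p$. Its positive and negative parts satisfy
$$\eta_j^+\le1-p_j,\qquad\eta_j^-\le p_j,\qquad\mathbb E\eta_j^+=\mathbb E\eta_j^-\le w_j.\tag{6}$$
We bound the two terms in $\mathbb E\langle\xi,Z\rangle=\mathbb E\langle\eta,Z-f\rangle+\mathbb E\langle\eta,f\rangle$.

*5. The fine part is bounded by the crowd term.* Coordinates with $w_j=0$ have $\eta_j=0$. Fix $j$ with $w_j>0$, and choose $m\ge0$ with $1/M_{m+1}\le w_j<1/M_m$. Let $j_n$ be a nearest point to $j$ in $T_n$, at distance $d_n$. If $U\le m$, then
$$Z_j-f_j=(Z_j-Z_{j_m})+\sum_{U<n\le m}(Z_{j_n}-Z_{j_{n-1}})+(f_{j_U}-f_j).$$
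If $U>m$, then $Z_j-f_j=(Z_j-Z_{j_m})+(f_{j_m}-f_j)$. Write $Z_j-Z_{j_m}=d_mg$ with $g$ standard normal. No level $n\ge U$ is bad, so in both cases
$$|Z_j-f_j|\le C\sum_{n\le m}2^{n/2}d_n+d_m|g|+4d_m2^{U/2}\mathbf 1\{U>m\}.$$

We have $|\eta_j|\le1$ and $\mathbb E|\eta_j|\le2w_j$. With $u=\sqrt{2\log(1/w_j)}\le2\cdot2^{m/2}$,
$$\mathbb E|\eta_jg|\le2w_ju+e^{-u^2/2}\le Cw_j2^{m/2}.$$
By (5), $\mathbb E[2^{U/2}\mathbf 1\{U>m\}]\le C/M_{m+1}\le Cw_j$. Therefore
$$\mathbb E|\eta_j(Z_j-f_j)|\le Cw_j\sum_{n:\,w_j<1/M_n}2^{n/2}d(j,T_n).$$
Summing over $j$ gives $\mathbb E\langle\eta,Z-f\rangle\le C\mathcal Q(p)$.

*6. The coarse part is bounded by the duel term.* Put $y_{ij}=\eta_i^+\eta_j^-/\sum_l\eta_l^+$, or 0 if $\eta=0$. Since $\eta$ sums to zero, this array has row sums $\eta^+$ and column sums $\eta^-$. Let $y^n_{ij}=\mathbb E[y_{ij}\mathbf 1\{U=n\}]$. Then
$$\mathbb E\langle\eta,f\rangle=\mathbb E\sum_{i,j}y_{ij}(f_i-f_j)\le4\sum_n2^{n/2}\sum_{i,j}y^n_{ij}\,d(i,j).\tag{7}$$
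Define $x_{ij}=\frac13\sum_n(y^n_{ij}+M_ny^n_{ji})$. From (5), (6) and $\sum_n1/M_n<2$,
$$\sum_jx_{ij}\le\tfrac13(w_i+2p_i)\le p_i,\qquad\sum_jx_{ji}\le\tfrac13\{w_i+2(1-p_i)\}\le1-p_i .$$
So $x$ is feasible for $\mathcal D$. The function $\psi$ is symmetric, concave and homogeneous of degree one, hence superadditive. Thus
$$\psi(x_{ij},x_{ji})\ge\tfrac13\sum_n(y^n_{ij}+y^n_{ji})\,\psi(1,M_n).$$
Finally, $\psi(1,M_n)\asymp\sqrt{\log(1+M_n)}\asymp2^{n/2}$. The right side of (7) is therefore at most $C\mathcal D(p)$. ∎

### B.4 Explicit constants

*Proof of Proposition 2.3.* A selection has constant sum, so $\mathbb E\langle\xi,Z\rangle=\sum_j\mathbb E[\xi_j(Z_j-Z_0)]$. The $j$-th term is largest when $\xi_j$ indicates an upper tail of $Z_j-Z_0$ with probability $p_j$. This gives the upper bound.

For the lower bound, let $k=\sum_jp_j$. The cases $k=0,J$ are trivial. By upper semicontinuity of $\mathcal H$, we may assume $0<p_j<1$ for all $j$. Adding independent $\mathcal N(0,\epsilon^2)$ noise to each coordinate increases distances and changes $\mathcal H$ by at most $J\epsilon$. So we may also assume $Z_j=\langle v_j,g\rangle$, with $g$ standard normal in $\mathbb R^J$ and the $v_j$ linearly independent.

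The concave function $\mathcal H$ has a supergradient $-h$ at the relative interior point $p$ of $\mathcal P_k$. By (1), an optimal selection is then the indicator of the almost surely unique top-$k$ set $S$ of $h+Z$.

The set $S$ is constant on polyhedral cells in $g$. Across each facet one pair $i,j$ trades places, and the facet has unit normal $(v_i-v_j)/d(i,j)$. Let $a_{ij}$ be the total Gaussian surface measure of the facets for this pair. Gaussian integration by parts on each cell gives
$$\mathcal H(p)=\mathbb E\Big\langle g,\sum_{j\in S}v_j\Big\rangle=\sum_{i<j}d(i,j)\,a_{ij}\ge\sum_js_j\sum_{i\ne j}a_{ij}.$$
The inner sum is the Gaussian perimeter of $\{j\in S\}$. The Gaussian isoperimetric inequality (Borell, 1975) states that a set of measure $p_j$ has perimeter at least $\mathcal I(p_j)$. This proves the lower bound.

For the special case take $s_j=\sigma_j/\sqrt2$. By Appendix A, two models attain the lower bound when $\sigma_1=\sigma_2$ and the upper bound when $\sigma_2=0$. ∎

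### B.5 Bias at a single position

*Proof of Theorem 2.4.* Step 1 proves the upper bound. Steps 2–4 derive the lower bound from Theorem 2.2.

*1. Chaining until a model is discarded.* Take sequences admissible for $a=(1-\varepsilon)r$, with finite maximal cost $G$. Write $T_0=\{o\}$. Let
$$L=\sup_{n\ge1}\ \max_{x\in T_n,\,y\in T_{n-1}}\frac{|Z_x-Z_y|}{2^{n/2}d(x,y)},$$
with $0/0=0$. The bound $\Pr\{L>u\}\le\sum_{n\ge1}2M_n^2e^{-u^22^{n-1}}$ gives $\mathbb EL\le C$.

Fix $j\notin A_0$, and let $j_n$ be a nearest point in $T_n$. Suppose $j$ is first discarded at level $m+1$. The chain $j_0,\dots,j_m$ contributes at most $(1+\sqrt2)LG$, and $d(j,j_m)\le2^{-m/2}G$. Hence
$$Z_j-Z_o\le G(3L+V_j),\qquad V_j=2^{-m/2}\,\frac{|Z_j-Z_{j_m}|}{d(j,j_m)}.$$
If $j$ is never discarded, then $d(j,T_n)=0$ for large $n$, and the same bound holds with $V_j=0$.

At most $rM_{m+1}$ models are first discarded at level $m+1$. So
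$$\mathbb E\sum_{j\notin A_0}(V_j-2)_+\le\sum_{m\ge0}rM_{m+1}e^{-2^{m+1}}\le Cr .$$
At least $\varepsilon r$ of the top $r$ models lie outside $A_0$. Averaging over them yields
$$Z_{(r)}-Z_o\le G\Big\{3L+2+\frac1{\varepsilon r}\sum_{j\notin A_0}(V_j-2)_+\Big\}.$$
Taking expectations gives $\delta_r\le CG/\varepsilon$.

*2. A ball containing all but $a$ models.* Now let $a=(2+\varepsilon)(r-1)$ and $\delta=\delta_r$. If $a\ge q$, then $\Gamma(a)=0$. Otherwise the positions $r,\dots,q+1-r$ hold at least $\varepsilon q/3$ models.

The variable $Z_{(r)}-Z_{(q+1-r)}$ is nonnegative with mean $2\delta$. It is at most $4\delta$ with probability at least $1/2$. Averaging over models, we find $o$ for which
$$E=\big\{Z_{(r)}-Z_{(q+1-r)}\le4\delta,\ \ Z_{(q+1-r)}\le Z_o\le Z_{(r)}\big\}$$
has probability at least $\beta=\varepsilon/6$. Put $X_j=Z_j-Z_o$. On $E$, at most $r-1$ of the $X_j$ exceed $4\delta$, and at most $r-1$ lie below $-4\delta$.

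Let $\Delta=72\delta/\varepsilon^2$ and $A=\{j:d(j,o)>\Delta\}$. For $j\in A$,
$$\Pr\{|X_j|\le4\delta\}\le4\delta/d(j,o)\le\beta\varepsilon/3 .$$
Counting these events in expectation gives $\beta\{|A|-2(r-1)\}\le|A|\beta\varepsilon/3$. Thus $|A|\le2(r-1)/(1-\varepsilon/3)\le a$.

Let $K$ be the complement of $A$. If $\delta=0$, the choices $T_n=\{o\}$ and $A_n=A$ give $\Gamma(a)=0$. Assume from now on that $\delta>0$.

*3. Inside the ball, rank $r$ controls the top $r$.* For $S\subseteq K$, put $X_S=\max(\{0\}\cup\{X_j:j\in S\})$ and $\omega(S)=\mathbb E_ZX_S$. The Gaussian Poincaré inequality gives $\operatorname{Var}_Z X_S\le\Delta^2$.

Let $S$ contain each element of $K$ independently with probability $1/r$, independently of $Z$. On $E$, it misses every $j$ with $X_j>4\delta$ with probability at least $(1-1/r)^{r-1}\ge1/e$. Hence $\Pr\{X_S\le4\delta\}\ge\beta/e$.

Set $\bar\omega=4\delta+\Delta\sqrt{6/\beta}$ and $\kappa=\beta/6$. For a fixed $S$ with $\omega(S)>\bar\omega$, Chebyshev's inequality gives $\Pr_Z\{X_S\le4\delta\}\le\beta/6$. Therefore
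$$\Pr\{\omega(S)\le\bar\omega\}\ge\beta/e-\beta/6\ge\kappa .$$
Call $S$ *tame* if $\omega(S)\le\bar\omega+\Delta$. Adding one element increases $\omega$ by at most $\Delta$. So $\Pr\{S\text{ tame}\mid j\in S\}\ge\kappa$ for every $j\in K$.

Fix $I\subseteq K$ with $|I|\le r$. For $j\in I$, the mean of $|S\cap I|$ given $j\in S$ is at most 2. Markov's inequality gives
$$\Pr\{j\in S,\ S\text{ tame},\ |S\cap I|\le4/\kappa\}\ge\kappa/(2r).$$
Multiply by $X_j^+$ and sum over $j\in I$. For every value of $Z$,
$$\frac\kappa{2r}\sum_{j\in I}X_j^+\le\frac4\kappa\,\mathbb E_S\big[X_S\mathbf 1\{S\text{ tame}\}\big].$$
The right side does not depend on $I$. Maximizing over $I$ and taking expectations,
$$\mathbb E\max_{I\subseteq K,\,|I|\le r}\sum_{j\in I}X_j^+\le\frac{8r(\bar\omega+\Delta)}{\kappa^2}\le C_\varepsilon r\delta .$$
A selection has constant sum, so $\mathbb E\langle\xi,Z\rangle=\mathbb E\langle\xi,X\rangle$. For the Gaussian vector restricted to $K$, we conclude that
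$$\mathcal H(p)\le C_\varepsilon r\delta\qquad\text{whenever }p\in[0,1]^K\text{ and }\sum_jp_j\le r.\tag{8}$$

*4. One sequence that serves every model.* Let $\mu$ be any probability vector on $K$, and set $p_j=\min(r\mu_j,1/2)$. For $n\ge1$, let $A_n=\{j:r\mu_j\ge1/M_n\}$, so that $|A_n|\le rM_n$. Outside $A_n$ we have $w_j=r\mu_j<1/M_n$. Theorem 2.2 and (8) give sets $T_n\subseteq K$ with $1\le|T_n|\le M_n$ and
$$\sum_j\mu_j\sum_{n\ge1}2^{n/2}d(j,T_n)\mathbf 1\{j\notin A_n\}\le C_\varepsilon\delta .$$
Once $M_n\ge|K|$, we may take $T_n=K$ and $A_n=\emptyset$. Only finitely many sequences then need to be considered. Von Neumann's minimax theorem gives a random sequence, with the same size bounds, such that for every $j\in K$,
$$\sum_{n\ge1}2^{n/2}\epsilon_n(j)\le C_\varepsilon\delta,\qquad\epsilon_n(j)=\mathbb E\big[d(j,T_n)\mathbf 1\{j\notin A_n\}\big].$$

Let $A_n'=\{j\in K:\Pr(j\in A_n)\ge1/2\}$. Then $|A_n'|\le2rM_n$. For $j\in K\setminus A_n'$, Markov's inequality gives $\Pr\{d(j,T_n)\le4\epsilon_n(j)\}\ge1/4$. Apply Lemma B.1 to the measure with mass $4\Pr(x\in T_n)$ at $x$. We obtain a deterministic $T_n'$ with $|T_n'|\le4M_n$ and $d(j,T_n')\le8\epsilon_n(j)$ on $K\setminus A_n'$.

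At levels $0,1,2$, use the center $o$ and discard $A$. At level $n+2$ with $n\ge1$, use centers $T_n'\cup\{o\}$ and discard $A\cup A_n'$. For $r\ge2$ these choices are admissible, because $a\ge r$ and $M_{n+2}\ge64M_n$. For $r=1$ the set $A$ is empty, and we add $A_n'$ to the centers instead of discarding it.

Models in $A$ have cost zero. Each $j\in K$ has cost at most
$$5\Delta+16\sum_{n\ge1}2^{n/2}\epsilon_n(j)\le C_\varepsilon\delta .$$
Hence $\Gamma(a)\le C_\varepsilon\delta_r$. ∎

### B.6 Optimality of the factor 2

*Proof of Proposition 3.1.* Suppose $\alpha'<2\alpha$. Choose $s,t\in(1/2,1)$ with $\alpha's<\alpha t$. Let $g_0,\dots,g_n$ be independent standard normal variables, and take $q=2n$. For $1\le j\le n$ put
$$Z_j=(g_0+g_j)/\sqrt2,\qquad Z_j'=g_j,$$
and let the other coordinates of both vectors be zero. Their distances satisfy $d\le d'\le\sqrt2\,d$.

Let $r=\lfloor tn\rfloor$ and $r'=\lfloor sn\rfloor$, and write $g_{(r)}$ for the $r$-th largest of $g_1,\dots,g_n$. Normal sample quantiles converge in $L^1$, so
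$$\delta_r=\frac{\mathbb E(g_0+g_{(r)})_+}{\sqrt2}\longrightarrow\frac{\mathbb E\big(g_0+\Phi^{-1}(1-t)\big)_+}{\sqrt2}>0,\qquad\delta'_{r'}=\mathbb E(g_{(r')})_+\longrightarrow0 .$$
For large $n$ we have $\alpha'r'\le\alpha r$. The hypotheses then give $\delta_r\le C\tilde\Gamma(\alpha r,d)\le C\tilde\Gamma(\alpha'r',d')\le C\delta'_{r'}$, a contradiction. ∎

## C Extended Related Work

**One winner.** For $k=1$, the identity and duality in Appendix B.1 are known. They describe Fernique's functional (see van Handel, 2025) and the generalized entropy of discrete choice (Galichon and Salanié, 2022). Their extension to $k$ winners is elementary, and the smoothing and replacement argument follows Chatterjee (2005). We use the one-winner lower bound (2) as an input and claim no new proof of it.

Liu's theorem can also be applied to sums over the $\binom Jk$ subsets of size $k$. The resulting formula requires the joint law of the top-$k$ set and the distances between subsets. Theorem 2.2 requires only $J$ marginal probabilities and the distances between models.

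**Order statistics.** Gordon et al. (2012) estimate the $k$-th largest modulus of weighted independent variables up to a factor logarithmic in $k$. Latała and Strzelecka (2019) give two-sided estimates for log-concave vectors with uncorrelated coordinates, and show that their formula for the top-$k$ sum fails under strong correlation. Litvak and Tikhomirov (2018) prove one-sided comparisons between dependent and independent vectors. Ding et al. (2025) use thinning at rate $1/k$ to reduce anti-concentration of an order statistic to that of a maximum, and Step 3 of Appendix B.5 uses the same device. The chaining framework is Talagrand's (2021), and minimax arguments are standard there and in Liu (2025). We know of no earlier two-sided metric estimate for general Gaussian order statistics under arbitrary covariance.

**Selection bias.** Russo and Zou (2020) bound bias by mutual information. For independent unit-variance noise, they also bound the winner's squared error from below by entropy. Viakhirev et al. (2026) find sharp worst-case bounds on the winner's bias over classes of dependent noise. Shi and Barber (2026) use winning probabilities to define an effective number of competitors and construct confidence intervals that adapt to it. Theorem 2.2 gives the order of the expected bias for each individual mean vector, covariance and cutoff.
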